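\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Var}{\operatorname{Var}}
\title{Sparse Regression in Tensor Product Spaces under Randomly Perturbed Designs:\\ Rates, Roughness and the Cost of Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
A regression function with mixed smoothness $s>1/2$ that depends on a fixed number $D$ of $d$ features can be estimated at almost the univariate rate. Sieve estimators that do so examine all $d^D$ interactions. We study how much of this search is needed when the density of a weakly dependent design is multiplied by small random weights of smoothness $\alpha$, one per feature, drawn after the regression function is fixed. For $1\le r\le D$ and $\log d=n^{o(1)}$, we give an estimator that runs in time $\mathrm{poly}(n)\,d^r$ and, with high probability over the weights, has risk at most
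\[
n^{-\frac{2s}{2s+\max(1,\kappa_r)}+o(1)},\qquad \kappa_r=\tfrac12+\left(\tfrac12+2\alpha\right)\left(1-\tfrac rD\right).
\]
If $\alpha<1/(4(D-1))$, it attains the minimax rate, including its logarithmic factor, in time linear in $d$. No heredity or minimal signal condition is assumed. We prove matching lower bounds for algorithms that access the data through $U$-statistic queries of bounded order. In that model, for $d$ superpolynomial in $n$, the minimax exponent costs $d^{\lceil 4\alpha D/(1+4\alpha)\rceil+o(1)}$ queries. Rougher perturbations therefore make the problem computationally easier.
\end{abstract}

\section{Introduction}

Nonparametric regression with many features faces two obstacles. The sample size needed for a given accuracy grows quickly with the dimension, and so does the work needed to find the relevant features. Tensor product spaces \cite{lin} largely remove the first obstacle. Suppose that $D$ of the $d$ features are active and that the regression function has first-order mixed smoothness. Zhang and Simon \cite{zs} showed that a lasso on a product cosine basis then has squared error of order $\log(d)\log(n)(\log^{D-1}(n)/n)^{2/3}$.

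The second obstacle remains, since their design matrix has order $d^D$ columns or more. Other general results on sparse nonparametric regression also search or average over all small subsets of features \cite{cd,yt}. Faster procedures assume that active features are visible through main effects \cite{ffs}, through derivatives at a point \cite{bl,lw}, or through a heredity condition on interactions \cite{hz}. Such assumptions can fail. Zhang and Simon give an example with no main effects, on which tree ensembles do poorly, although they regard it as artificial. This raises a quantitative question: for a typical design, what convergence rate is possible without examining all interactions?

In this paper, typical has the meaning it has in smoothed analysis \cite{st}. We fix any regression function in the model and any weakly dependent design, and then perturb the design slightly at random. The answer depends on the smoothness $\alpha$ of the perturbation, which plays no role in the minimax rate. Our estimator examines all sets of at most $r$ features and extends only the promising ones. It is minimax optimal when $r>4\alpha D/(1+4\alpha)$ and $\log d$ is at most a small power of $n$ (Theorem~\ref{th:upper}). Below this threshold it has an explicit slower rate. For large $d$, no algorithm based on $U$-statistic queries of bounded order can improve the exponent of that rate without making about $d^{r+1}$ queries (Theorem~\ref{th:lower}).

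The closest earlier work concerns Boolean functions. Mossel, O'Donnell and Servedio \cite{mos} observed that a random bias exposes relevant variables. Kalai, Samorodnitsky and Teng \cite{kst} found large Fourier coefficients under perturbed product distributions by adding one variable at a time, and our search step follows their idea. Chandrasekaran and Klivans \cite{ck} treat Markov random fields with perturbed external fields. Cornacchia, Mikulincer and Mossel \cite{cmm} treat sparse Boolean functions and Gaussian single-index models using the Carbery--Wright inequality, which we use as well. These results do not give the optimal nonparametric rate. A sparse Boolean function has finitely many coefficients, and a perturbation of fixed size exposes a fixed fraction of each. Here the relevant frequencies grow with $n$, the exposed fraction decays polynomially, and that decay competes with the estimation error. To our knowledge, the resulting threshold and rates are new.

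\textbf{Notation:} We write $[d]=\{1,\dots,d\}$. Superscripts select coordinates, so $\bx^k$ is one entry of $\bx$ and $\bx^A$ is a subvector. The norms $\|\cdot\|_2$ and $\|\cdot\|_\rho$ are the $L_2$ norms under Lebesgue measure and under the design distribution $\rho$. For a vector or array, $|\cdot|$ is the Euclidean norm of its entries. The constants $c,C,n_0>0$ may change between lines. They depend only on the fixed parameters $D,s,Q,\sigma,U,\alpha$ introduced below and, in the lower bounds, on the query order $\ell$.

\section{Sparse Tensor Product Models}

We observe $n$ independent copies of $(\bX,Y)\in[0,1]^d\times\mathbb R$. Let $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos((j-1)\pi x)$ for $j\ge2$. For $A\subset[d]$ and $\bj\in(\mathbb N^+)^A$, put
\[
\psi_\bj(\bx)=\prod_{k\in A}\phi_{\bj^k}(\bx^k),\qquad c_\bj=\prod_{k\in A}\bj^k,\qquad \Big\|\sum_\bj\beta_\bj\psi_\bj\Big\|_{(s)}^2=\sum_\bj c_\bj^{2s}\beta_\bj^2 .
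\]
Fix $D\ge2$ and $s>1/2$, and let $d\ge D$. We use the sparse model of \cite{zs}, with a weaker assumption on the noise.

\begin{itemize}
\item[(\textbf{SpS})] The function $f^0(\bx)=E[Y\mid\bX=\bx]$ depends only on $\bx^S$ for an unknown set $S$ of size $D$, and $\|f^0\|_{(s)}\le Q$. Moreover, $\Var(Y\mid\bX)\le\sigma^2$.
\end{itemize}

Features in $S$ may have arbitrarily weak effects, or none. The case $s=1$ is the space $S_1$ of \cite{zs}. A sieve keeps the basis functions with indices in $I_A(N)=\{\bj\in(\mathbb N^+)^A:c_\bj\le N\}$. Throughout,
\[
N=\left\lceil(n/\log^{D-1}n)^{\frac1{2s+1}}\right\rceil,\qquad J=N(1+\log N)^{D-1},\qquad \epsilon_n^2=N^{-2s}\asymp\left(\frac{\log^{D-1}n}{n}\right)^{\frac{2s}{2s+1}}.
\]
Then $|I_A(N)|\le J$ for $|A|\le D$, and $J/n\asymp\epsilon_n^2$. Since $s>1/2$, we also have $J^2\le Cn^{1-c}$. The benchmark $\epsilon_n^2$ is the minimax rate when $S$ is known \cite{lin}. Perturbing the design does not lower it (Proposition~\ref{prop:minimax}).

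\section{Feature Distributions}

Let $p_0$ be an unknown positive density on $[0,1]^d$. Call $w=(w_1,\dots,w_d)$ \emph{admissible} if each $w_k:[0,1]\to[1/2,3/2]$ is measurable, and set
\[
p_w(\bx)\ \propto\ p_0(\bx)\prod_{k=1}^dw_k(\bx^k).
\]
We assume no smoothness of $p_0$, and we allow dependence of the following kind.

\begin{itemize}
\item[(\textbf{WD})] For every admissible $w$, the following hold under $p_w$. (i) The conditional density of each feature given all the others lies in $[1/U,U]$. (ii) Every square-integrable $F(\bX)$ satisfies $\Var F\le U\sum_{k}E\Var(F\mid\bX^{[d]\setminus\{k\}})$.
\end{itemize}

\begin{example}
Inequality (ii) holds with constant $1$ for independent features (Efron--Stein), and it is preserved under products. If two densities have ratio in $[1/u,u]$, their constants differ by at most a factor $u^2$, because variances and conditional variances are minimal mean squares. Hence (WD) holds, with $U$ independent of $d$, whenever $p_0$ is bounded above and away from zero uniformly in $d$. This is the assumption of \cite{zs}. It also holds for independent blocks of bounded size with such densities.

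Another example is $p_0\propto\exp\{\sum_{k<l}V_{kl}(\bx^k,\bx^l)\}$ with continuous $V_{kl}$ and $\max_k\sum_{l\ne k}\|V_{kl}\|_\infty\le1/4$. For every $w$, its Dobrushin matrix has row sums at most $1/2$, which gives (ii) with constant $2$ \cite{wu}.
\end{example}

\subsection{Randomly Perturbed Designs}

For $\alpha>0$ and independent standard normal $\zeta_j$, consider the Gaussian series $\xi=\sum_{j\ge1}\zeta_j\,j^{-1/2-\alpha}\phi_j$. Its paths have every order of smoothness below $\alpha$. The value $\alpha=1/2$ gives the roughness of Brownian motion. Let $M=2E\|\xi\|_\infty$, so that $P(\|\xi\|_\infty\le M)\ge1/2$.

\begin{itemize}
\item[(\textbf{RP})] The density $p_0$ and the law of $Y$ given $\bX$ are fixed first. Then $\xi_1,\dots,\xi_d$ are drawn independently from the law of $\xi$ conditioned on $\|\xi\|_\infty\le M$. The design $\rho$ has density $p_w$, where $w_k=1+\eta\xi_k/M$ and $0<\eta\le1/2$.
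\end{itemize}

The weights are drawn once and are not revealed to the estimator. The same $w$ generates all $n$ observations.

\section{Hierarchical Sieve Estimators in Sparse Models}

Our estimator alternates between fitting a sieve on a small set of features $A$ and looking for a set $T$ to add to it. Split the sample into three parts of size $\lfloor n/3\rfloor$. For $|A|\le D$, let $\hat g_A$ be a least-squares fit on the first part over
\[
\mathcal F_A=\left\{g\in\operatorname{span}\{\psi_\bj:\bj\in I_A(N)\}:\ \|g\|_{(s)}\le b_s^DQ\right\},\qquad b_s=\Big(2\sum_{j\ge1}j^{-2s}\Big)^{1/2}.
\]
All these functions are bounded by $b_s^{2D}Q$.

\subsection{Important Technical Details: Scoring an Interaction}

We score interactions by joint cumulants. Let $(\bX_0,Y_0),\dots,(\bX_D,Y_D)$ be independent observations, and let $T=\{k_1<\dots<k_t\}$ with $t\le D$. Suppose that $v(\bx)=u(\bx)\prod_{k\in T}v_k(\bx^k)$, where $u$ does not depend on $\bx^T$. Define
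\begin{equation}\label{eq:replica}
\Delta_Tv=u(\bX_0)\prod_{i=1}^{t}\Big\{v_{k_i}(\bX_0^{k_i})+\dots+v_{k_i}(\bX_{i-1}^{k_i})-i\,v_{k_i}(\bX_i^{k_i})\Big\}.
\end{equation}
Expanding the product gives a fixed linear combination of values of $v$, which defines $\Delta_Tv$ for every $v$. For $G=G(\bX,Y)$, put
\[
K_T(G;v)=E[G(\bX_0,Y_0)\Delta_Tv].
\]
For product functions this is the joint cumulant of $Gu$ and the variables $v_k(\bX^k)$, $k\in T$. For disjoint $A$ and $T$ with $|A\cup T|\le D$, define the \emph{search score} and the \emph{residual score} by
\begin{align*}
\Theta(A,T)&=\sum_{\bj\in I_{A\cup T}(N^2)}c_\bj^{-1/2}\left\{K_T(Y;\psi_\bj)^2+K_T(1;\psi_\bj)^2\right\},\\
\Xi(A,T)&=\sum_{\bj\in I_{A\cup T}(N)}K_T(Y-\hat g_A;\psi_\bj)^2 .
\end{align*}
In the second line $\hat g_A$ is held fixed. Each score equals $|EZ|^2$ for a vector $Z$ computed from $D+1$ observations. For $\Theta$, its entries are $c_\bj^{-1/4}Y_0\Delta_T\psi_\bj$ and $c_\bj^{-1/4}\Delta_T\psi_\bj$. For $\Xi$, they are $(Y_0-\hat g_A(\bX_0))\Delta_T\psi_\bj$.

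To estimate a score, divide the second part of the sample into $B=2\lceil4\log(2n(3d)^D)\rceil+1$ pairs of equal batches. Average $Z$ over disjoint $(D+1)$-tuples within each batch. Take the inner product of the two averages in each pair, and then the median of these $B$ numbers. Call the results $\hat\Theta$ and $\hat\Xi$.

\subsection{The Estimator and Its Guarantee}

Fix a search order $r\in\{1,\dots,D\}$ and begin by visiting $A=\emptyset$. A visit to $A$ computes $\hat g_A$ and, if $|A|<D$, takes two further steps.
\begin{enumerate}
\item \emph{Search.} For $t=1,\dots,D-|A|$, form candidate subsets of $[d]\setminus A$ of size $t$. If $t\le r$, all such subsets are candidates. If $t>r$, the candidates are obtained by adding one feature to a member of $\mathcal H_{t-1}$. Let $\mathcal H_t$ contain the $n$ candidates with the largest $\hat\Theta(A,\cdot)$.
\item \emph{Branch.} Choose the $\lceil\log n\rceil$ sets $T\in\bigcup_t\mathcal H_t$ with the largest $\hat\Xi(A,T)$, and visit $A\cup T$ for each.
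\end{enumerate}
Ties are broken in any fixed way, and shorter lists are kept whole. The estimate $\hat f_r$ is the visited $\hat g_A$ with the smallest squared error on the third part of the sample. The procedure uses only $D,s,Q$ and $r$. For $0\le r\le D$, write
\begin{equation}\label{eq:kappa}
\kappa_r=\frac12+\Big(\frac12+2\alpha\Big)\Big(1-\frac rD\Big),\qquad \tau_n=\frac{\log(nd)\log^{D/2}n}{n}.
\end{equation}

\begin{theorem}\label{th:upper}
Assume (SpS), (WD) and (RP). Let $n\ge n_0$, $\log d\le n^{1/(4s+2)}$ and $0<\delta\le1/2$. With probability at least $1-\delta$ over $w$,
\begin{equation}\label{eq:upper}
E\left[\|\hat f_r-f^0\|_\rho^2\mid w\right]\le C\left(\frac{\log^{D-1}n}{n}\right)^{\frac{2s}{2s+1}}+C(\eta\delta)^{-C}\,\tau_n^{\frac{2s}{2s+\kappa_r}} .
\end{equation}
Computing $\hat f_r$ takes $O(n^2d^r+n^3d)$ arithmetic operations and cosine evaluations, plus $O(\log^Dn)$ constrained least-squares fits with $O(\sqrt n)$ unknowns. For $r=D$, the bound holds for every admissible $w$, without the factor $(\eta\delta)^{-C}$.
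\end{theorem}

We have $\kappa_r<1$ exactly when $r>4\alpha D/(1+4\alpha)$. In that case the second term in \eqref{eq:upper} is negligible, provided that $\log d\le n^c$ and $\eta\delta\ge n^{-c}$ for a small $c>0$. So the perturbation and the failure probability may both vanish polynomially. In particular, if $\alpha<1/(4(D-1))$, then $\hat f_1$ attains the rate of an oracle that knows $S$, at a cost linear in $d$. The exponents in its running time do not depend on $D$.

Here is an informal explanation of $\kappa_r$. Take a function whose energy is spread over $m^D$ basis functions, with frequency about $m$ in every active feature. Its squared norm can be $m^{-2sD}$. Averaging out one feature against a perturbed density multiplies this by about $m^{-1-2\alpha}$. After $D-r$ features are averaged out, the remaining signal lies in $m^r$ dimensions. A quadratic test detects it if its squared norm exceeds $m^{r/2}/n$ \cite{is}. This happens when $m^{D(2s+\kappa_r)}$ is smaller than $n$. Testing is cheaper than estimation, and for small $\alpha$ the saving outweighs the loss from averaging.

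\section{Limits on Faster Search}

We now ask whether another algorithm could do better. We work in a version of the statistical query model \cite{fgrvx}. As in \cite{fg}, a query may involve several observations, so that our quadratic scores are covered.

\begin{definition}
A query of order $\ell$ is a square-integrable function $q$ of $\ell$ independent observations. Let $\mathbb U_n(q)$ be its average over all ordered $\ell$-tuples of distinct members of a sample of size $n$. A valid answer is any number within one standard deviation of $\mathbb U_n(q)$ from $Eq$. A query algorithm accesses the data only through valid answers. It may be adaptive and randomized, and its other computations are unrestricted.
\end{definition}

For $\ell=1$, valid answers to $[0,1]$-valued queries are also valid for the VSTAT$(n)$ oracle of \cite{fgrvx}. The following bounds therefore cover ordinary statistical query algorithms.

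\begin{theorem}\label{th:lower}
Let $p_0\equiv1$, $Y\in\{-1,1\}$, $\ell\ge1$, $0\le r<D$ and $d\ge n\ge n_0$. Consider an algorithm that uses queries of order $\ell$ and is given $w$.
\begin{enumerate}
\item[(a)] Assume (RP), and suppose that the algorithm makes at most $cd^{r+1}/n^\ell$ queries. Then there are a function $f^0$ satisfying (SpS) with $\sigma=1$, not depending on $w$, and a rule for giving valid answers, such that
\[
\|\hat f-f^0\|_\rho^2\ge c\,(n\log d)^{-\frac{2s}{2s+\kappa_r}}
\]
with probability at least $1/4$ over $w$ and the algorithm's randomness.
\item[(b)] If $\ell=1$, part (a) holds with $\kappa_r$ replaced by $1+2\alpha(1-r/D)$.
\item[(c)] Fix any admissible $w$, such as $w\equiv1$, and allow $f^0$ to depend on it. With at most $cd^D/n^\ell$ queries, the conclusion of (a) holds with the lower bound $\|\hat f-f^0\|_\rho^2\ge c$.
\end{enumerate}
\end{theorem}

Part (c) is the continuous analogue of the classical bound for parities \cite{blum}. It accounts for the factor $d^D$ in \cite{zs}, and shows why $f^0$ has to be fixed before $w$. Part (b) shows that queries of order one do not suffice for the gains in Theorem~\ref{th:upper}.

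Our estimator can be run with $O((d^r+nd)\log^Dn)$ queries of order $2D+2$, with the same error bound (Proposition~\ref{prop:query}). Together with part (a), this gives the following.

\begin{corollary}\label{cor}
Fix $\eta$, $\ell\ge2D+2$, $\sigma\ge1$ and $U\ge3$. Suppose that $\log d/\log n\to\infty$ and $\log d=n^{o(1)}$. Require a query algorithm to succeed with probability $0.9$, for every model satisfying (SpS), (WD) and (RP) and every rule for giving valid answers.
\begin{enumerate}
\item[(a)] If $r\ge1$, $\kappa_r\ge1$ and $r<\beta<r+1$, the best squared error attainable with $d^\beta$ queries is $n^{-2s/(2s+\kappa_r)+o(1)}$.
\item[(b)] The number of queries necessary and sufficient for squared error $n^{-2s/(2s+1)+o(1)}$ is
\[
d^{\,r_*+o(1)},\qquad r_*=\left\lceil\frac{4\alpha D}{1+4\alpha}\right\rceil .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In this regime $n=d^{o(1)}$, and the logarithmic factors in both bounds are $n^{o(1)}$. The density $p_0\equiv1$ satisfies (WD) with $U=3$. Finally, $r_*$ is the least integer $r$ with $\kappa_r\le1$.
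\end{proof}

\section{Examples and Scope}

The table shows the exponent $a$ in the rate $n^{-a}$ for $s=1$ and $D=4$, the active dimension in the main simulations of \cite{zs}. Entries equal to $2/3$ are minimax optimal. The others are optimal in the query model.

\begin{center}
\begin{tabular}{lcccc}
Design & $r=1$ & $r=2$ & $r=3$ & $r=4$\\ \hline
$\alpha<1/12$ & $2/3$ & $2/3$ & $2/3$ & $2/3$\\
$\alpha=1/2$ & $16/29$ & $8/13$ & $2/3$ & $2/3$\\
$\alpha=2$ & $16/47$ & $8/19$ & $16/29$ & $2/3$\\
uniform, unperturbed & $0$ & $0$ & $0$ & $2/3$
\end{tabular}
\end{center}

Both theorems also apply to the isotropic ellipsoid $\sum_\bj(\max_k\bj^k)^{2sD}\beta_\bj^2\le Q^2$ of smoothness $sD>D/2$. It is contained in our class, and it contains the functions used to prove Theorem~\ref{th:lower}.

Our constants grow quickly with $D$, and we make no claim about performance in small samples. The lower bounds count queries and are not unconditional bounds on running time. Fast matrix multiplication can beat query counts in related problems \cite{valiant}.

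\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Cumulants under Weak Dependence}

In this section we show that only a limited number of interactions can have large scores. Fix an admissible $w$. By (WD)(i) and the chain rule, the conditional density of $\bX^A$ given any set of other features lies in $[U^{-|A|},U^{|A|}]$. In each term of the expanded form of \eqref{eq:replica}, the argument of $v$ has a density that is a product of marginal densities. Hence, for $v$ depending on at most $D$ features,
\begin{equation}\label{eq:basic}
U^{-D}\|v\|_2^2\le\|v\|_\rho^2\le U^D\|v\|_2^2,\qquad E(\Delta_Tv)^2\le C\|v\|_2^2,\qquad |K_T(G;v)|\le C(EG^2)^{1/2}\|v\|_2 .
\end{equation}
Let $W_Tv(\bX_0)=E[\Delta_Tv\mid\bX_0]$, so that $K_T(G;v)=E[G\,W_Tv]$. The operator $W_T$ commutes with multiplication by functions that do not depend on $\bx^T$. Let $E_Lv$ be the function obtained by integrating $\bx^L$ against the marginal law of $\bX^L$. Write $w_L(\bx)=\prod_{l\in L}w_l(\bx^l)$. The next lemma collects standard properties of Wick, or Appell, products (see \cite{at}).

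\begin{lemma}\label{lem:wick}
The following identities hold for square-integrable functions of at most $D$ features.
\begin{enumerate}
\item[(a)] If $T\neq\emptyset$ and $v$ depends only on $\bx^T$, then $EW_Tv=0$.
\item[(b)] For $l\in T$, the function $W_Tv-W_{T\setminus\{l\}}v$ does not depend on $\bx^l$.
\item[(c)] $v=\sum_{T\subset L}W_T(E_{L\setminus T}v)$ for every $L$ with $|L|\le D$.
\item[(d)] Let $R$ and $L$ be disjoint, and suppose that $v$ does not depend on $\bx^L$. For $l\in L$, replace $w_l$ by $w_l+t_lu_l$, with $u_l$ bounded. Then
\[
\Big(\prod_{l\in L}\frac{\partial}{\partial t_l}\Big)K_R(G;v)\Big|_{t=0}=K_{R\cup L}\Big(G;\ \frac{v}{w_L}\prod_{l\in L}u_l\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:basic} it suffices to treat products of bounded univariate functions. Reweight the design by $1+tv_k(\bx^k)$ and renormalize. At $t=0$, the derivative of $EF(\bX_0,\dots,\bX_{i-1})$ is
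\[
E\left[F\cdot\{v_k(\bX^k_0)+\dots+v_k(\bX^k_{i-1})-iv_k(\bX^k_i)\}\right].
\]
Start with an arbitrary bounded $F(\bX_0)$ and apply this for $k_1,k_2,\dots$ in turn. Comparing with \eqref{eq:replica} gives
\begin{equation}\label{eq:gen}
W_T\Big(\prod_{k\in T}v_k\Big)(\bx)=\Big(\prod_{k\in T}\frac{\partial}{\partial t_k}\Big)\frac{\prod_{k\in T}(1+t_kv_k(\bx^k))}{E\prod_{k\in T}(1+t_kv_k(\bX^k))}\bigg|_{t=0}.
\end{equation}
The fraction has mean one, which gives (a). Expanding its factor $1+t_lv_l(\bx^l)$ gives (b). For (c), take $T=L$, multiply the fraction by its denominator, and apply the product rule. For (d), write $v=u\prod_{k\in R}v_k$ and set $v_l=u_l/w_l$ for $l\in L$. By \eqref{eq:gen}, both sides equal the full mixed derivative at zero of the mean of $Gu$ under the design reweighted by $\prod_{k\in R\cup L}(1+t_kv_k)$.
\end{proof}

The following Bessel inequality comes from iterating (WD)(ii), a device also used in \cite{gss}.

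\begin{lemma}\label{lem:bessel}
For every $A$ with $|A|\le D$ and every square-integrable $G$,
\[
\sum_{\substack{T\subset[d]\setminus A\\ |A\cup T|\le D}}\ \sum_{\bj\in(\mathbb N^+)^{A\cup T}}K_T(G;\psi_\bj)^2\le C\,EG^2 .
\]
In particular, $\sum_T\Theta(A,T)\le C$ and $\sum_T\Xi(A,T)\le C\|f^0-\hat g_A\|_\rho^2$.
\end{lemma}

\begin{proof}
We first show by induction on $t$ that functions $v_T(\bx^T)$ satisfy
\[
E\Big(\sum_{|T|=t}W_Tv_T\Big)^2\le t!\,U^{2t}\sum_{|T|=t}\|v_T\|_2^2.
\]
The case $t=0$ is trivial. For $t\ge1$, the sum has mean zero by Lemma~\ref{lem:wick}(a). By (WD) and Lemma~\ref{lem:wick}(b), its variance is at most
\[
U^2\sum_k\int_0^1E\Big(\sum_{T\ni k}W_{T\setminus\{k\}}\big(v_T|_{\bx^k=z}\big)\Big)^2dz .
\]
The induction hypothesis applies to each integrand, and each $T$ is counted $t$ times.

Now let the $v_T$, with $T\cap A=\emptyset$, also depend on $\bx^A$. Bound the conditional density of $\bX^A$ by $U^{|A|}$ and apply the inequality for each fixed $\bx^A$. Summing over $t$ gives $E(\sum_TW_Tv_T)^2\le C\sum_T\|v_T\|_2^2$. The first claim follows by duality. The others follow from it because $K_T(Y;v)=K_T(f^0;v)$.
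\end{proof}

\section{Approximation and Heredity Results}

In this section we show that a poor fit always leaves an interaction that the search can find. Let $g_A$ minimize $\|f^0-g\|_\rho$ over $\mathcal F_A$. By convexity,
\begin{equation}\label{eq:vi}
\langle f^0-g_A,\,g-g_A\rangle_\rho\le0\qquad\text{for all }g\in\mathcal F_A .
\end{equation}

\begin{lemma}\label{lem:progress}
There are constants $C_1,C_2$ with the following property. Let $A\subset S$, $g\in\mathcal F_A$, $h=f^0-g$ and $\lambda=\|h\|_2$. Suppose that $\lambda\ge C_1(\epsilon_n+\|g-g_A\|_2)$. Then $N_\lambda:=C_2\lambda^{-1/s}\le N$, and there are a nonempty $T\subset S\setminus A$ and $v\in\operatorname{span}\{\psi_\bj:\bj\in I_{A\cup T}(N_\lambda)\}$ such that
\[
\|v\|_2\le1,\qquad K_T(h;v)\ge c\lambda .
\]
\end{lemma}

\begin{proof}
Put $L=S\setminus A$ and $h_T=E_{L\setminus T}h$ for $T\subset L$. The density bound gives $\|h_T\|_2\le C\lambda$. Applying Cauchy--Schwarz to the coefficients gives $\|E_{L'}u\|_{(s)}\le b_s^{|L'|}\|u\|_{(s)}$ for every $L'$ and $u$, so $\|h_T\|_{(s)}\le C$. By Lemma~\ref{lem:wick}(c),
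\[
U^{-D}\lambda^2\le\|h\|_\rho^2=\langle h,h_\emptyset\rangle_\rho+\sum_{\emptyset\ne T\subset L}K_T(h;h_T).
\]
Let $\bar g$ be the truncation of $E_Lf^0$ to $I_A(N)$. Then $\bar g\in\mathcal F_A$. With $a=\epsilon_n+\|g-g_A\|_2$, we have $\|h_\emptyset-(\bar g-g_A)\|_2\le Ca$, and hence $\|\bar g-g_A\|_2\le C\lambda$ if $C_1\ge1$. By \eqref{eq:vi},
\[
\langle h,h_\emptyset\rangle_\rho\le\langle g_A-g,\bar g-g_A\rangle_\rho+\langle h,h_\emptyset-(\bar g-g_A)\rangle_\rho\le C\lambda a .
\]
For large $C_1$ this is at most $U^{-D}\lambda^2/2$. So some nonempty $T$ has $K_T(h;h_T)\ge c\lambda^2$. By \eqref{eq:basic}, truncating $h_T$ to $I_{A\cup T}(N_\lambda)$ changes this quantity by at most $C\lambda N_\lambda^{-s}=CC_2^{-s}\lambda^2$. Choose $C_2$ large, and then $C_1\ge C_2^s$, so that $N_\lambda\le N$. Normalizing the truncation gives $v$.
\end{proof}

\begin{lemma}\label{lem:mult}
For functions of $\bx^S$, we have $\|gu\|_{(1/4)}\le C\|g\|_{(s)}\|u\|_{(1/4)}$.
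\end{lemma}

\begin{proof}
Extend the functions evenly and expand them in complex exponentials. The weight $c_\bj$ becomes $\prod_k(1+|m_k|)$, and multiplication becomes convolution. By Cauchy--Schwarz, it suffices to check in one dimension that
\[
\sum_{l\in\mathbb Z}(1+|m-l|)^{-2s}(1+|l|)^{-1/2}\le C(1+|m|)^{-1/2}.
\]
The terms with $|l|\ge|m|/2$ satisfy this bound because $2s>1$. The others sum to at most $C(1+|m|)^{1/2-2s}$.
\end{proof}

The next lemma is the only place where the upper bound uses the randomness of $w$. It says that the score of a set controls the cumulants of its supersets in $S$.

\begin{lemma}\label{lem:heredity}
Fix $c_0\in(0,1)$. With probability at least $1-\delta$ over $w$, the following hold, with constants that may also depend on $c_0$.
\begin{enumerate}
\item[(a)] For some $m_0\le C\delta^{-C}$ there are $\pi_k\in\operatorname{span}\{\phi_1,\dots,\phi_{m_0}\}$, $k\in S$, such that $\pi_L=\prod_{l\in L}\pi_l$ satisfies $\|\pi_L/w_L-1\|_\infty\le c_0$ for all $L\subset S$.
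\item[(b)] For all disjoint $A,R,L\subset S$ and $G\in\{1,Y\}$,
\[
\sum_{\bj\in I_{A\cup R}(N^2)}\ \sum_{\bl\in(\mathbb N^+)^L}c_\bj^{-1/2}c_\bl^{-1-2\alpha}K_{R\cup L}(G;\psi_\bj\psi_\bl/w_L)^2\le C(\eta\delta)^{-C}\,\Theta(A,R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning at most $D$ of the series on $\|\xi_k\|_\infty\le M$ multiplies probabilities by at most $2^D$. We may therefore bound failure probabilities under the unconditioned Gaussian law.

(a) The terms of $\xi$ with $2^i<j\le2^{i+1}$ form a Gaussian trigonometric polynomial with pointwise variance at most $C2^{-2\alpha i}$. Its supremum is at most twice its maximum over a grid of $C2^i$ points. The supremum thus has $L_p$ norm at most $C_p\sqrt{i+1}\,2^{-\alpha i}$. Hence the dyadic partial sums $\xi^{\le m}$ converge uniformly, almost surely and in every $L_p$, and $E\|\xi-\xi^{\le m}\|_\infty\le Cm^{-\alpha/2}$. Take $\pi_k=1+\eta\xi_k^{\le m_0}/M$, and use Markov's inequality and $w_k\ge1/2$.

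(b) The case $L=\emptyset$ is trivial. Otherwise condition on the weights outside $L$, and let $\zeta=(\zeta_{lj})$ be the Gaussian coefficients of $\xi_l$, $l\in L$. Let $\mathbf K(\zeta)$ be the vector with entries $c_\bj^{-1/4}K_R(G;\psi_\bj)$, indexed by $\bj\in I_{A\cup R}(N^2)$ and $G\in\{1,Y\}$. Then $|\mathbf K|^2=\Theta(A,R)$. Write $E^\circ$ for expectation when the weights in $L$ are replaced by $1$. By the definition of $K_R$,
\[
\mathbf K=\frac{\mathbf P}{z^{|R|+1}},\qquad z=E^\circ w_L(\bX),\qquad \mathbf P_{\bj,G}=c_\bj^{-1/4}E^\circ\Big[G(\bX_0,Y_0)\,\Delta_R\psi_\bj\prod_{i=0}^{|R|}w_L(\bX_i)\Big].
\]
The vector $\mathbf P$ is a polynomial in $\zeta$ of degree at most $D^2$. For $L'\subset L$, let $\partial_{L'}$ denote the array of derivatives $\prod_{l\in L'}\partial/\partial\zeta_{l\bl^l}$, indexed by $\bl\in(\mathbb N^+)^{L'}$.

We use two facts about a polynomial $F$ of degree at most $k$ in standard Gaussian variables. First, its Hermite expansion gives $E|\nabla F|^2\le kEF^2$. Second, if $F\ne0$, the Carbery--Wright inequality \cite{cw} gives $P(|F|\le tE|F|)\le Ckt^{1/k}$, with $C$ absolute. Iterating the first fact and applying the second to $|\mathbf P|^2$, we get
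\[
E|\partial_{L'}\mathbf P|^2\le C\,E|\mathbf P|^2,\qquad P\left(|\mathbf P|^2<tE|\mathbf P|^2\right)\le Ct^{1/(2D^2)} .
\]
Both bounds are free of the number of variables. They extend to our infinite series by truncation and Fatou's lemma, because $\mathbf P$ and each entry of its derivatives converge in $L_2$ by the proof of (a). Together with Markov's inequality, they show that
\[
|\partial_{L'}\mathbf P|\le C\delta^{-C}|\mathbf P|\qquad\text{for all }L'\subset L,
\]
except on an event of probability at most $\delta/(2\cdot8^D)$.

For admissible weights, $2^{-D}\le z\le2^D$. The entries of $\partial_{L'}z$ are at most $Cc_\bl^{-1/2-\alpha}$ in absolute value, so $|\partial_{L'}z|\le C$. The product and chain rules now give $|\partial_L\mathbf K|\le C\delta^{-C}|\mathbf K|$. By Lemma~\ref{lem:wick}(d), the entries of $\partial_L\mathbf K$ are
\[
(\eta/M)^{|L|}\,c_\bj^{-1/4}c_\bl^{-1/2-\alpha}K_{R\cup L}(G;\psi_\bj\psi_\bl/w_L).
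\]
A union bound over the $4^D$ triples $(A,R,L)$, with failure probability $\delta/2$ allowed for (a), completes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that the event of Lemma~\ref{lem:heredity} holds with a sufficiently small constant $c_0$. In the setting of Lemma~\ref{lem:progress}, there is $R_0\subset T$ of size $\min(r,|T|)$ such that
\[
\Theta(A,R)\ge c(\eta\delta)^C\lambda^{2+\kappa_r/s}\qquad\text{whenever }R_0\subset R\subset T .
\]
\end{lemma}

\begin{proof}
To each index $\bj$ in the expansion of $v$, assign a set of $\min(r,|T|)$ coordinates in $T$ on which $\bj$ is largest. This splits $v$ into at most $2^D$ orthogonal pieces. One of them, with assigned set $R_0$, still satisfies $K_T(h;v)\ge c\lambda$. We call this piece $v$ from now on.

Let $R_0\subset R\subset T$ and $L=T\setminus R$. If $L\ne\emptyset$, it omits the $r$ largest entries of $\bj^T$, so $c_{\bj^L}\le c_\bj^{1-r/|T|}$. In all cases, every index of $v$ satisfies
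\begin{equation}\label{eq:cone}
c_\bj\le N_\lambda,\qquad c_{\bj^L}\le N_\lambda^{1-r/D}.
\end{equation}
Put $u=v\pi_L$. Then $\|u\|_2\le C$ and $\|u/w_L-v\|_2\le c_0$. Since $g$ depends only on $\bx^A$, the bound \eqref{eq:basic} gives, for small $c_0$,
\begin{equation}\label{eq:split}
c\lambda\le K_T(h;u/w_L)=K_T(Y;u/w_L)-K_T(1;gu/w_L).
\end{equation}
A product $\phi_j\phi_l$ is a combination of the $\phi_i$ with $i\le j+l-1\le jl$. By \eqref{eq:cone}, all indices of $u$ and of $gu$ therefore satisfy
\[
c_{\bj^{A\cup R}}\le N^2,\qquad c_{\bj^L}\le m_0^DN_\lambda^{1-r/D}.
\]
The indices of $u$ also satisfy $c_\bj\le m_0^DN_\lambda$. Define $\|\sum\beta_\bj\psi_\bj\|_*^2=\sum c_\bj^{1/2}c_{\bj^L}^{1/2+2\alpha}\beta_\bj^2$. Its weights are the reciprocals of those in Lemma~\ref{lem:heredity}(b). By Lemma~\ref{lem:mult} and \eqref{eq:kappa},
\[
\|u\|_*^2+\|gu\|_*^2\le C\big(m_0^DN_\lambda^{1-r/D}\big)^{1/2+2\alpha}\|u\|_{(1/4)}^2\le Cm_0^CN_\lambda^{\kappa_r}.
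\]
Apply Cauchy--Schwarz and Lemma~\ref{lem:heredity}(b) to \eqref{eq:split}. This gives $\lambda^2\le C(\eta\delta)^{-C}N_\lambda^{\kappa_r}\Theta(A,R)$. Substituting $N_\lambda=C_2\lambda^{-1/s}$ proves the claim.
\end{proof}

\section{Theoretical Guarantee of Hierarchical Sieve Estimators}

We bound the sampling errors of the fits and of the scores, and then follow one branch of the search. All probabilities in this section are conditional on $w$.

\begin{lemma}\label{lem:ls}
Let $\Lambda=\max_{A\subset S}\|\hat g_A-g_A\|_2$. Then $E\Lambda^2\le C\epsilon_n^2$.
\end{lemma}

\begin{proof}
Fix $A$ and let $u=\hat g_A-g_A$. Write $P_n$ for the empirical mean on the first part of the sample and $P$ for the population mean. The optimality of $\hat g_A$ over the convex set $\mathcal F_A$, together with \eqref{eq:vi}, gives
\begin{equation}\label{eq:ls}
P_nu^2\le(P_n-P)[(Y-g_A)u]\le|\mathbf e|\,\|u\|_2,\qquad \mathbf e_\bj=(P_n-P)[(Y-g_A)\psi_\bj].
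\end{equation}
We have $E|\mathbf e|^2\le CJ/n$. The population Gram matrix has eigenvalues at least $U^{-D}$. By Hoeffding's inequality applied to each entry, the empirical one has eigenvalues at least $U^{-D}/2$, except with probability $2J^2e^{-cn/J^2}\le C/n$. Outside this exceptional event, $\|u\|_2\le C|\mathbf e|$. On it, $\|u\|_2\le C$. Summing over the $2^D$ sets $A$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:scores}
Given the first part of the sample, with probability at least $1-1/n$, all disjoint pairs $(A,T)$ with $|A\cup T|\le D$ satisfy
\begin{equation}\label{eq:scores}
|\hat\Theta-\Theta|\le\Theta/2+C\tau_n,\qquad|\hat\Xi-\Xi|\le\Xi/2+C\epsilon_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma=EZZ^\top$, and let $b\ge cn/\log(nd)$ be the number of tuples in a batch. The inner product of two batch averages has mean $|EZ|^2$ and variance at most
\[
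2\|\Gamma\|_{op}|EZ|^2/b+|\Gamma|^2/b^2 .
\]
The conditional second moments of $Y$ and $Y-\hat g_A$ are bounded, so \eqref{eq:basic} controls $\Gamma$. For $\Theta$, it gives $\Gamma\preceq C\operatorname{diag}(c_\bj^{-1/2})$, and hence $|\Gamma|^2\le C\sum_{c_\bj\le N^2}c_\bj^{-1}\le C\log^Dn$. For $\Xi$, it gives $\Gamma\preceq CI$, and hence $|\Gamma|^2\le CJ$.

In both cases, two standard deviations are at most $|EZ|^2/2+C(1+|\Gamma|)/b$. This has the form \eqref{eq:scores}, since the assumption on $d$ gives $\log(nd)\le C\sqrt J$. By the inequalities of Chebyshev and Hoeffding, the median lies within two standard deviations of $|EZ|^2$, except with probability $e^{-B/8}$. There are at most $2(3d)^D$ scores, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $w$ in the event of Lemma~\ref{lem:heredity}, and suppose that \eqref{eq:scores} holds. For a large constant $C_3$, put
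\[
\lambda_*=C_3\Big\{\epsilon_n+\Lambda+\big((\eta\delta)^{-C}\tau_n\big)^{\frac s{2s+\kappa_r}}\Big\},
\]
where the exponent $C$ is that of Lemma~\ref{lem:chain}. Suppose that a set $A\subset S$ is visited and that $\lambda=\|f^0-\hat g_A\|_2>\lambda_*$. We claim that a strictly larger subset of $S$ is also visited. Let $T$ and $R_0$ be given by Lemmas~\ref{lem:progress} and~\ref{lem:chain} with $g=\hat g_A$. Since $T\ne\emptyset$, we have $|A|<D$.

\emph{Search.} Let $R_0\subset R\subset T$. Then $\Theta(A,R)\ge C_4\tau_n$, where $C_4$ can be made as large as needed by increasing $C_3$. By \eqref{eq:scores}, any set whose estimated score is at least $\hat\Theta(A,R)$ has true score at least $\Theta(A,R)/6$. By Lemma~\ref{lem:bessel}, there are at most $C/(C_4\tau_n)\le n$ such sets. So $R$ is kept whenever it is a candidate. The set $R_0$ is a candidate because $|R_0|\le r$. Adding the remaining elements of $T$ one at a time shows that $T\in\mathcal H_{|T|}$.

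\emph{Branch.} Lemma~\ref{lem:progress} gives $\Xi(A,T)\ge c\lambda^2\ge cC_3^2\epsilon_n^2$, whereas Lemma~\ref{lem:bessel} gives $\sum_{T'}\Xi(A,T')\le C\lambda^2$. By the same counting argument, at most $C$ sets rank as high as $T$. For $n\ge n_0$, the set $A\cup T$ is therefore visited. This proves the claim.

Starting from $\emptyset$ and applying the claim at most $D$ times, we find a visited $A\subset S$ with $\|f^0-\hat g_A\|_2\le\lambda_*$. Let $a$ be the smallest value of $\|f^0-\hat g_A\|_\rho$ over visited sets. The fits are bounded, so Lemmas~\ref{lem:ls} and~\ref{lem:scores} show that $Ea^2\le CE\lambda_*^2+C/n$. This is at most the right side of \eqref{eq:upper}.

\emph{Selection.} There are $O(\log^Dn)$ visits. With $P_n$ now taken on the third part of the sample, let
\[
V=\max_{g\ne g'}\frac{|(P_n-P)[(Y-g)^2-(Y-g')^2]|}{\|g-g'\|_\rho},
\]
where the maximum is over visited fits. Each ratio has second moment at most $C/n$, so $EV^2\le C\log^{2D}(n)/n\le C\epsilon_n^2$. The error $\hat a=\|\hat f_r-f^0\|_\rho$ satisfies $\hat a^2-a^2\le V(\hat a+a)$. Hence $\hat a\le a+V$, which proves \eqref{eq:upper}. If $r=D$, then $L=\emptyset$ throughout Lemma~\ref{lem:chain}, and the randomness of $w$ is not used.

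\emph{Cost.} Each visit evaluates $O(d^r+nd)$ scores. Each score takes $O(nN^2\log^{D-1}n)$ operations, which dominates the cost of sorting. Since $N^2\log^{2D}n=O(n)$, the total is $O(n^2d^r+n^3d)$.
\end{proof}

\begin{proposition}\label{prop:query}
Under the assumptions of Theorem~\ref{th:upper}, there is an algorithm that makes $O((d^r+nd)\log^Dn)$ queries of order $2D+2$ and has the following property. With probability at least $1-\delta$ over $w$, for all valid answers, its squared error is at most the right side of \eqref{eq:upper}.
\end{proposition}

\begin{proof}
We replace each use of the data by queries.

For the fits, query $E[\psi_\bj\psi_\bl]$ and $E[Y\psi_\bj]$, and minimize the resulting quadratic over $\mathcal F_A$. This takes $O(J^2)=O(n)$ queries per visit, each with error at most $Cn^{-1/2}$. The Gram matrix changes by $O(J/\sqrt n)=o(1)$ in operator norm. The coefficients of $g_A$ have bounded $l_1$ norm, so the vector corresponding to $\mathbf e$ in \eqref{eq:ls} has entries $O(n^{-1/2})$. Hence $\Lambda\le C\epsilon_n$.

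For a score, query $q=\langle Z,Z'\rangle$, where $Z$ and $Z'$ are computed from disjoint tuples. Averaging the inner product of two batch averages over all permutations of the sample gives $\mathbb U_n(q)$, and cannot increase the variance. So every valid answer satisfies \eqref{eq:scores}.

For the selection, query $E[(Y-g)^2-(Y-g')^2]$ for all pairs of visited fits. The errors are at most $V\|g-g'\|_\rho$, with $V=Cn^{-1/2}$. Choose the $g$ whose largest answer over $g'$ is smallest. For the best fit, that largest answer is at most $a^2+Va+V^2$. Thus $\hat a^2-a^2-V(\hat a+a)\le a^2+Va+V^2$, and $\hat a\le C(a+V)$. The rest of the proof of Theorem~\ref{th:upper} is unchanged.
\end{proof}

\section{Lower Bounds}

\subsection{A Family of Hard Functions}

Let $p_0\equiv1$. The features are then independent, with densities $w_k/\int w_k\in[1/3,3]$. Let $P_0$ be the law of $(\bX,Y)$ when $Y$ is an independent uniform sign. The law $P_f$ with regression function $f$ has density $1+F$ with respect to $P_0$, where $F(\bx,y)=yf(\bx)$.

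Let $m=\lceil(C_5n\log d)^{1/(D(2s+\kappa_r))}\rceil$ for a large constant $C_5$, and let $\mathcal B=\{m+1,\dots,2m\}$. Independently of $w$, draw a uniform $D$-subset $S$ and independent uniform signs $\omega_\bj$. Set
\[
f=\theta m^{-D/2}\sum_{\bj\in\mathcal B^S}\omega_\bj\psi_\bj,\qquad\theta=\min(Q,1/2)\,(2m)^{-sD}.
\]
Then $\|f\|_{(s)}\le Q$, $\|f\|_\infty\le\theta(2m)^{D/2}\le1/2$, and $\|f\|_\rho^2\ge3^{-D}\theta^2$.

Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $(\phi_j(\bX^k))_{j\in\mathcal B}$. We have $\Sigma_k\preceq3I$. Also $|\mu_{kj}|\le C|\zeta_{kj}|j^{-1/2-\alpha}$, so the mean of $|\mu_k|^2$ over $w$ is at most $Cm^{-2\alpha}$. Call $S$ \emph{regular} if $|\mu_k|^2\le C_6m^{-2\alpha}$ for all $k\in S$. By Markov's inequality we can fix $C_6$ so that this has probability at least $0.9$ over $(w,S)$.

For a Hilbert-space-valued function $a\in L_2(P_0^t)$, write $a[F]=\int a\,F^{\otimes t}\,dP_0^t$.

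\begin{lemma}\label{lem:contract}
Let $\gamma=1/(\ell2^{\ell+1})$, and let $C_5$ be large enough. For fixed $w$, $1\le t\le\ell$ and $a$, the probability over $(S,\omega)$ that $S$ is regular and $\|a[F]\|>\gamma n^{-t/2}\|a\|$ is at most $Cn^\ell d^{-r-1}$.
\end{lemma}

\begin{proof}
Let $f=\sum_{T\subset S}f_T$ be the orthogonal ANOVA decomposition under the product design. Put $F^-=y\sum_{|T|\le r}f_T$ and $F^+=F-F^-$. The functions $F$, $F^-$ and $F^+$ have norm at most one.

\emph{High-order part.} The difference $F^{\otimes t}-(F^-)^{\otimes t}$ is a sum of $t$ tensor products, the $i$th of which has $F^+$ in position $i$. Let $\Pi_T^i$ project the $i$th argument of $a$ onto $y$ times the ANOVA space of $T$. For fixed $i$, these projections are mutually orthogonal. We obtain
\[
\|a[F]-a[F^-]\|^2\le t\sum_{i=1}^t\ \sum_{T\subset S,\,|T|>r}\|\Pi_T^ia\|^2 .
\]
Since $P(T\subset S)\le(D/d)^{|T|}$, the right side has mean at most $t^2(D/d)^{r+1}\|a\|^2$. By Markov's inequality, $\|a[F]-a[F^-]\|\le\gamma n^{-t/2}\|a\|/2$, except with probability $Cn^\ell d^{-r-1}$.

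\emph{Low-order part.} Fix a regular $S$ and write $F^-=H\omega$, with $H$ linear. Then
\begin{equation}\label{eq:HH}
H^*H=\theta^2m^{-D}\sum_{T\subset S,\,|T|\le r}\ \bigotimes_{k\in T}\Sigma_k\otimes\bigotimes_{k\in S\setminus T}\mu_k\mu_k^\top .
\end{equation}
Its Frobenius norm $\nu$ satisfies
\[
\nu\le C\theta^2m^{-D+r/2-2\alpha(D-r)}=C\theta^2m^{-D\kappa_r}\le\frac{C}{C_5n\log d}.
\]
We use a tensor power argument, as in \cite{bbhls}. Let $\omega'$ be an independent copy of $\omega$. By hypercontractivity \cite[Chapter 9]{od}, a quadratic polynomial in independent signs has $L_k$ norm at most $k-1$ times its $L_2$ norm, for $k\ge2$. For scalar $a$ and even $p$, this gives
\[
E\,a[F^-]^p=\big\langle a^{\otimes p},E(F^-)^{\otimes pt}\big\rangle\le\|a\|^p\big(E\langle H\omega,H\omega'\rangle^{pt}\big)^{1/2}\le\|a\|^p(pt\nu)^{pt/2}.
\]
The same bound holds for $E\|a[F^-]\|^p$ when $a$ is Hilbert-space-valued, by Minkowski's inequality applied to the sum of squared coordinates. Take $p=2\lceil D\log d\rceil$. For large $C_5$, we have $(pt\nu)^{t/2}\le\gamma n^{-t/2}/(2e)$. So $\|a[F^-]\|\le\gamma n^{-t/2}\|a\|/2$, except with probability $e^{-p}\le d^{-2D}$.
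\end{proof}

\begin{lemma}\label{lem:null}
Fix $w$ and a query $q$ of order $\ell$. The probability that $S$ is regular and $E_0q$ is not a valid answer under $P_f$ is at most $Cn^\ell d^{-r-1}$.
\end{lemma}

\begin{proof}
The Hoeffding decomposition under $P_0$ reads $\mathbb U_n(q)=E_0q+\sum_{i=1}^\ell\mathbb U_n(q_i)$. Here $q_i$ is symmetric in its $i$ arguments and has mean zero in each. Let $\chi=\max_in^{-i/2}\|q_i\|$, and let $k$ attain the maximum. Write $q_{i,t}$ for the function obtained by integrating $t$ arguments of $q_i$ against $P_f$. Because $q_i$ has mean zero in each argument, this is the same as integrating against $F^{\otimes t}dP_0^t$. By Lemma~\ref{lem:contract}, applied at most $\ell^2$ times, we may assume that
\[
\|q_{i,t}\|\le\gamma n^{-t/2}\|q_i\|\le\gamma n^{(i-t)/2}\chi\qquad(1\le t\le i\le\ell).
\]
Taking $t=i$ gives $|E_fq-E_0q|\le\ell\gamma\chi=2^{-\ell-1}\chi$.

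It remains to bound the standard deviation under $P_f$ from below. The kernel of order $k$ in the Hoeffding decomposition under $P_f$, which we call $q_k^f$, is obtained by centering
\[
\tilde q=q_k+\sum_{t=1}^{\ell-k}\binom{k+t}{t}q_{k+t,t}
\]
in each argument under $P_f$. We have $\|\tilde q\|\ge(1-\ell2^\ell\gamma)n^{k/2}\chi=n^{k/2}\chi/2$. Since $\tilde q$ is centered under $P_0$, centering $q_k^f$ under $P_0$ returns $\tilde q$. Together with $1+F\ge1/2$, this gives
\[
\|\tilde q\|\le\|q_k^f\|_{L_2(P_0^k)}\le2^{\ell/2}\|q_k^f\|_{L_2(P_f^k)} .
\]
Hence the standard deviation of $\mathbb U_n(q)$ under $P_f$ is at least $\binom nk^{-1/2}\|q^f_k\|_{L_2(P_f^k)}\ge2^{-\ell/2-1}\chi$. So $E_0q$ is a valid answer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) Answer $E_0q$ whenever this is valid, and $E_fq$ otherwise. Fix $w$ and the algorithm's randomness, and consider the run in which every answer is $E_0q$. Its queries and its output $\hat f_0$ do not depend on $f$. Now average over all the randomness. By Lemma~\ref{lem:null} and a union bound over the queries, the actual run agrees with this one with probability at least $0.8$, if $c$ is small.

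The functions $f$ and $-f$ are equally likely, so $\|\hat f_0-f\|_\rho\ge\|f\|_\rho$ with probability at least $1/2$. With probability at least $0.3$, the squared error is therefore at least
\[
3^{-D}\theta^2\ge c(n\log d)^{-2s/(2s+\kappa_r)}.
\]
Since $f$ was drawn independently of $w$, some fixed $f$ has this property.

(b) If $\ell=1$, only $t=1$ and scalar $a$ occur in Lemma~\ref{lem:contract}. Khintchine's inequality gives $E\,a[F^-]^p\le\|a\|^p(p\|H^*H\|_{op})^{p/2}$. By \eqref{eq:HH}, $\|H^*H\|_{op}\le C\theta^2m^{-D-2\alpha(D-r)}$. The proof then goes through with $\kappa_r$ replaced by $1+2\alpha(1-r/D)$ in the definition of $m$.

(c) Take $r=D-1$ and $f=\pm\theta\prod_{k\in S}\{\phi_2(\bx^k)-E\phi_2(\bX^k)\}$, with a uniform sign and a small constant $\theta$. Then $F^-=0$ and $\|f\|_\rho\ge c$. Only the high-order part of Lemma~\ref{lem:contract} is needed, and it does not use regularity. The argument for (a) applies.
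\end{proof}

\subsection{The Statistical Benchmark}

For completeness, we record the standard lower bound in a form that covers (RP).

\begin{proposition}\label{prop:minimax}
Assume (WD) and $n\ge n_0$. Suppose that $Y\in\{-1,1\}$, or that the noise is $N(0,\sigma^2)$ with $\sigma>0$. There is a finite set of regression functions allowed by (SpS), not depending on $w$, over which every estimator has average risk at least $c\epsilon_n^2$, for every admissible $w$.
\end{proposition}

\begin{proof}
Fix $S$ and take $f_\omega=\theta\sum_{\bj\in I_S(N)}\omega_\bj\psi_\bj$, with $\omega_\bj=\pm1$ and $\theta=c_1n^{-1/2}$. For small $c_1$, we have $\|f_\omega\|_{(s)}\le Q$ and $\|f_\omega\|_\infty\le1/2$. Changing one sign changes the law of the sample by Kullback--Leibler divergence at most $Cn\theta^2\le1/4$. Replacing an estimate by its conditional mean given $\bX^S$ does not increase its error, and \eqref{eq:basic} then applies. Assouad's lemma \cite[Section 2.7]{tsy} bounds the average risk below by $c\,|I_S(N)|/n$. The divisor sum estimate in \cite{zs} gives $|I_S(N)|\asymp N\log^{D-1}N$, so this bound is of order $\epsilon_n^2$.
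\end{proof}

\end{document}
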